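# Average coverage of pointwise confidence intervals corrected with isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simultaneous confidence band for a monotone function loses no coverage when its limits are replaced by their isotonic regressions. We ask what the same correction does to *pointwise* confidence intervals. Coverage at individual points can be destroyed. However, coverage averaged over the domain, with each point weighted by its standard error, is almost fully preserved, and we determine its exact worst-case value. For 95% Wald intervals around an estimator with a Gaussian process limit, the infimum of the asymptotic average coverage over all monotone functions and all covariance functions is 95% in dimension one. In every higher dimension it is 94.09%, and replacing the critical value 1.96 by 2.03 restores the nominal level. The true function need not be strictly increasing or continuous. These results follow from finite-sample inequalities for the isotonic regression of an arbitrarily correlated Gaussian vector. We also extend the lower bounds to estimators that have no tight limit, such as kernel smoothers.

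## 1 Introduction

### 1.1 Background

Let $\theta_n$ estimate a component-wise monotone function $\theta_0$, and let $[\ell_n(t),u_n(t)]$ be an interval estimate of $\theta_0(t)$. None of $\theta_n$, $\ell_n$ and $u_n$ need be monotone. Westling, van der Laan and Carone (2020) studied the correction that replaces each of them by its isotonic regression over a grid. They showed that the corrected band $[\ell_n^*,u_n^*]$ has the same average width as the initial band, and that it contains $\theta_0$ at every grid point whenever the initial band does.

Often, though, the intervals plotted around an estimated curve are pointwise intervals. For these, the guarantee says little, because the initial intervals will usually miss $\theta_0$ somewhere. Isotonic regression then pools intervals that miss with intervals that cover, so it can spread an error as well as repair it. When $\theta_0$ increases at a rate bounded away from zero, Westling et al. (2020) give conditions under which the correction is asymptotically negligible. It is generally not negligible when $\theta_0$ has a plateau or does not depend on one of its arguments, and an analyst can seldom rule out these cases.

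We therefore ask how much coverage corrected pointwise intervals retain when nothing but monotonicity is known about $\theta_0$, and nothing is known about the correlation of the errors.

### 1.2 Contribution and organization of the article

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi:=1-\Phi$. For a critical value $z>0$, define
$$
\alpha=\alpha(z):=2\bar\Phi(z),\qquad \beta=\beta(z):=\frac{2\varphi(z)}{2\varphi(z)+z(1-\alpha)} .
$$
By *average coverage* we mean the pointwise coverage probability averaged over the grid, with weights proportional to the standard errors. Our results are as follows.

1. For Gaussian errors with any correlation, we prove two finite-sample inequalities (Section 2).
   - (a) On any partial order, average coverage is at least $1-\beta$ if either the standard error or the true function is constant. This bound is sharp.
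   - (b) On a total order, it is at least $1-\alpha$ if the true function is constant and $\alpha\le0.075$.
2. For estimators on $[0,1]^d$ with a Gaussian process limit, neither function needs to be constant. The worst-case asymptotic average coverage is exactly $1-\beta$ for $d\ge2$, and exactly $1-\alpha$ for $d=1$ and $\alpha\le0.075$ (Section 3.1). The lower bounds have versions for estimators without a tight limit (Section 3.2).
3. Both the averaging and the weighting are needed. Even for $d=1$, coverage can be arbitrarily close to zero on all but an arbitrarily small part of the domain (Section 4.2).

Table 1 gives numerical values. The remaining proofs are in the appendices.

**Table 1.** Worst-case asymptotic average coverage of the corrected intervals.

| Nominal level | $z$ | $d=1$ | $d\ge2$ | Critical value ensuring the nominal level for all $d$ |
|---|---|---|---|---|
| 90% | 1.645 | at least 87.77% | 87.77% | 1.74 |
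| 95% | 1.960 | 95% | 94.09% | 2.03 |
| 99% | 2.576 | 99% | 98.88% | 2.62 |

### 1.3 Related results and alternative corrections

Chernozhukov, Fernández-Val and Galichon (2009) and Chen et al. (2021) proved coverage guarantees for several shape-enforcing operators. Like those of Westling et al. (2020), these concern simultaneous bands. Deng, Han and Zhang (2021) constructed pointwise intervals from isotonic fits to independent data, which is a different problem from correcting given intervals. Limit theory on flat regions is available for particular estimators; see Carolan and Dykstra (1999) for the Grenander estimator, and Dette, Kroll and Volgushev (2026) for rearrangements.

The closest result we know is due to Soloff, Guntuboyina and Pitman (2019). They found the marginal laws of the equally weighted isotonic regression of an exchangeable sequence. In that case, their identity implies our Theorem 2 at every level. Exchangeability is essential to their argument, and the errors of a function estimator rarely have it. We know of no earlier average coverage guarantee for the correction under general dependence or on a partial order.

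Average coverage as a criterion goes back to Wahba (1983) and Nychka (1988); see also Armstrong, Kolesár and Plagborg-Møller (2022). Our proofs use Gaussian integration by parts, which Meyer and Woodroofe (2000) applied to the risk of shape-restricted regression. The idea of deriving tail bounds from a bounded Stein kernel appears in Nourdin and Viens (2009) and Saumard (2019).

Preserving simultaneous coverage does not in itself protect average coverage. For example, the envelope correction in Dümbgen (2003) replaces $\ell(t)$ by $\max_{s\le t}\ell(s)$, and preserves simultaneous coverage. With a constant truth and independent Gaussian errors, its coverage at the $j$th point of a sequence is at most $\Phi(z)^j$. Its average coverage therefore tends to zero as the sequence grows.

## 2 Main results

### 2.1 Definitions and statistical setup

Let $S$ be a finite partially ordered set with weights $w_t>0$. Throughout, monotone means non-decreasing. Let $\Pi$ be the projection onto the monotone vectors for the inner product $\langle x,y\rangle=\sum_tw_tx_ty_t$. A set is an *upper set* if its indicator is monotone, and a *lower set* if its complement is an upper set.

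We observe $Y_t=\theta_t+\sigma_tZ_t$ for $t\in S$. Here $\theta$ is monotone, $\sigma_t>0$ is known, and $Z$ is a centered Gaussian vector with $\operatorname{Var}(Z_t)\le1$. The covariance of $Z$ is otherwise arbitrary and may be singular. The corrected limits are
$$
\ell^*:=\Pi(Y-z\sigma),\qquad u^*:=\Pi(Y+z\sigma),
$$
and their average coverage is
$$
C:=\sum_{t\in S}\mu_t\,P(\ell_t^*\le\theta_t\le u_t^*),\qquad \mu_t:=\frac{w_t\sigma_t}{\sum_sw_s\sigma_s}.
$$
Each point thus counts in proportion to its share of the area of the initial band. If $w$ and $\sigma$ are constant, $C$ is the expected fraction of points covered.

We write $\zeta$ for a standard normal variable, and set $\Psi(x):=E(\zeta-x)_+=\varphi(x)-x\bar\Phi(x)$.

### 2.2 Properties of the corrected intervals

**Theorem 1.** *Let $z>0$.*

*(i) If $\sigma$ is constant or $\theta$ is constant, then $C\ge1-\beta$.*

*(ii) The constant in (i) cannot be improved, even when $\theta=0$, $w=\sigma=1$ and the $Z_t$ are independent standard normal variables.*

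*(iii) For all $\theta$ and $\sigma$, and all $c<z$, we have $C\ge1-2\Psi(c)/(z-c)$.*

By part (ii), the correction can lower average coverage. By part (i), with a constant standard error it lowers a 95% level by less than one percentage point, whatever the order, the signal and the correlation. Part (iii) is a cruder bound with no restriction on $\theta$ or $\sigma$. With $c=1.5$, it gives 87.2% at the 95% level.

On a total order with constant $\theta$, there is no loss at the most common levels.

**Theorem 2.** *Suppose that $S$ is totally ordered, $\theta$ is constant, and*
$$
\alpha\le\alpha_1:=2\bar\Phi(1)-\varphi(1)=0.0753\ldots
$$
*Then $C\ge1-\alpha$.*

Equality holds when all the $Z_t$ equal $\zeta$.

Theorems 1(i) and 2 reduce to the case $\sigma=1$ and $\sum_tw_t=1$, and we state two lemmas for that case. Let $X:=\Pi(\theta+Z)-\theta$. Let $V:=X_\tau$, where $\tau$ is drawn from $w$ independently of $Z$. Then $1-C=P(|V|>z)$.

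The first lemma shows that $V$ satisfies Stein's identity for the normal law as an inequality.

**Lemma 1.** *Let $q\ge0$ be bounded and lower semicontinuous, and let $f(x):=\int_0^xq$. Then $E[Vf(V)]\le E[q(V)]$.*

The second lemma compares isotonic regression with complete pooling. With $\bar Z:=\sum_tw_tZ_t$, define for $x\ge0$
$$
\Delta(x):=2\Psi(x)-E(|V|-x)_+,\qquad D(x):=2\Psi(x)-E(|\bar Z|-x)_+ .
$$
These measure how much each of the two operations reduces the integrated tail of the error. On a total order, they agree within a factor of two.

**Lemma 2.** *If $S$ is totally ordered and $\theta=0$, then $D(x)/2\le\Delta(x)\le D(x)$ for all $x\ge0$.*

The lemmas and theorems are proved in Appendices B and C, except for Theorem 1(ii), which is proved in Section 4.1.

## 3 Asymptotic results for general initial estimators

Let $\mathscr T:=[0,1]^d$ with the component-wise order, and let $\theta_0:\mathscr T\to\mathbb R$ be any monotone function. Given an estimator $\theta_n$ and a rate $r_n\to\infty$, the initial intervals have limits $\theta_n\mp z\sigma_n/r_n$. We write $\ell_n^*$ and $u_n^*$ for their equally weighted isotonic regressions over a grid $\mathscr T_n$. Let $\|g\|_{1,n}$ denote the mean of $|g|$ over $\mathscr T_n$.

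We assume throughout this section that:

- $\mathscr T_n$ consists of the centers of the $m_n^d$ congruent cubes partitioning $\mathscr T$, and $m_n/r_n\to\infty$;
- $\sigma_n\ge0$ and $\|\sigma_n-\sigma_0\|_{1,n}\to_P0$ for a continuous function $\sigma_0>0$.

The average coverage is
$$
C_n:=\frac{\sum_{t\in\mathscr T_n}\sigma_0(t)\,P\{\ell_n^*(t)\le\theta_0(t)\le u_n^*(t)\}}{\sum_{t\in\mathscr T_n}\sigma_0(t)} .
$$
A *plateau* is a level set of $\theta_0$ with positive Lebesgue measure.

### 3.1 Special case I: weakly convergent estimators

We first consider the following condition.

**(W)** The process $r_n(\theta_n-\theta_0)$ converges weakly in $\ell^\infty(\mathscr T)$ to a centered Gaussian process $G$ with continuous paths and variance function $\sigma_0^2$.

This covers the uniformly asymptotically linear estimators in Section 3.1 of Westling et al. (2020), provided that their limiting variance is positive.

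**Theorem 3.** *Let $c_d$ be the infimum of $\liminf_nC_n$ over all monotone $\theta_0$ and all estimators satisfying (W).*

*(i) For every $d$ and $\alpha$, $c_d\ge1-\beta$.*

*(ii) If $\alpha\le0.075$, then $c_1=1-\alpha$.*

*(iii) If $d\ge2$, then $c_d=1-\beta$ for every $\alpha$.*

Neither $\theta_0$ nor $\sigma_0$ has to be constant here. In the limit, the correction projects the error onto a tangent cone, and this cone is a limit of cones of monotone vectors on finite partial orders. The constant-$\theta$ case of Section 2 therefore applies. The proof is in Appendix D.

### 3.2 Special case II: estimators without a tight limit

Kernel smoothers do not satisfy (W). We replace it by a Gaussian approximation whose covariance may change with $n$, together with a condition on the ties of $\theta_0$.

**(G)** There are centered Gaussian vectors $Z_n$ indexed by $\mathscr T_n$, with variances at most one and on the same probability space as $\theta_n$, such that $\|r_n(\theta_n-\theta_0)-\sigma_0Z_n\|_{1,n}\to_P0$.

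**(T)** For all $s\le t$ outside a fixed null set, if $\theta_0(s)=\theta_0(t)$, then either $s$ and $t$ lie in a plateau or $\sigma_0(s)=\sigma_0(t)$.

For undersmoothed kernel estimators, strong approximations such as that of Rio (1994) are the usual route to (G). They control the supremum norm, which is more than we need. Condition (T) always holds if $d=1$, if $\sigma_0$ is a function of $\theta_0$, or if $\theta_0$ is strictly increasing outside its plateaus.

We also use the equicontinuity condition of Westling et al. (2020).

**(A)** For each $\delta>0$, $\ \sup_{\|t-s\|<\delta/r_n}r_n|(\theta_n-\theta_0)(t)-(\theta_n-\theta_0)(s)|\to_P0$.

**Theorem 4.** *Suppose that (G) holds.*

*(i) If (T) holds, then $\liminf_nC_n\ge1-\beta$.*

*(ii) Suppose that $d=1$, $\alpha\le0.075$, (A) holds, and $\theta_0$ is continuous with positive derivative almost everywhere outside its plateaus. Then $\liminf_nC_n\ge1-\alpha$.*

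The proof is in Appendix E.

## 4 Illustrative examples

Both examples use the following fact, proved in Appendix A. If $A=\{\Pi g>0\}$, then
$$
\sum_{t\in U\setminus A}w_tg_t\le0\quad\text{for every upper set }U. \tag{4.1}
$$

### 4.1 Example 1: A least favorable configuration

This example proves Theorem 1(ii). Let $S_0$ consist of $k$ mutually incomparable points. Place a chain $S_+$ above all of them and a chain $S_-$ below all of them. Each chain has $\lfloor\gamma k\rfloor$ points, where $0<\gamma<\Psi(z)/z$. Take $\theta=0$, $w=\sigma=1$, and independent standard normal errors.

Let $\Omega_k$ be the event that
$$
\sum_{t\in S_0}(Z_t-z)_++\sum_{t\in I}(Z_t-z)>0\quad\text{for every initial segment $I$ of }S_+ .
$$
By the strong law of large numbers, the minimum of the left side over $I$ is at least $k[\Psi(z)-\gamma z]-o_P(k)$. Hence $P(\Omega_k)\to1$.

Consider the upper set $U_0:=S_+\cup\{t\in S_0:Z_t>z\}$. Any lower set that meets $S_+$ contains $S_0$. Therefore, on $\Omega_k$,
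$$
\sum_{t\in U_0\cap L}(Z_t-z)>0\quad\text{for every lower set $L$ that meets }U_0. \tag{4.2}
$$
Taking $L=\{\ell^*\le0\}$ and comparing with (4.1) shows that $\ell^*>0$ throughout $U_0$. The upper limits behave symmetrically, and the two kinds of error are disjoint because $\ell^*\le u^*$. It follows that
$$
\liminf_{k\to\infty}\,(1-C)\ge\frac{\alpha+2\gamma}{1+2\gamma}.
$$
Since $2\Psi(z)/z=2\varphi(z)/z-\alpha$, the right side tends to $\beta$ as $\gamma\uparrow\Psi(z)/z$. ∎

In this example, every interval in $S_0$ that missed before the correction still misses after it. The amounts by which these intervals missed are just enough to carry both chains away from the truth as well.

### 4.2 Example 2: Failure of coverage at individual points

**Proposition 1.** *Let $d=1$ and $\theta_0=0$. For every $z>0$ and $\varepsilon\in(0,1)$, there is an estimator satisfying (W) whose initial intervals have exact pointwise coverage $1-\alpha$, and for which*
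$$
P\{\ell_n^*(t)>0\text{ for all }t\in\mathscr T_n\cap[\varepsilon,1]\}\ge1-\varepsilon\quad\text{for all large }n.
$$

*Proof.* Choose $k$ with $\Phi(z)^k<\varepsilon/2$. Take disjoint closed intervals $Q_1<\dots<Q_k$ of positive length in $(0,\varepsilon)$, and independent standard normal variables $Z_1,\dots,Z_k$. Define
$$
Z(t):=\frac{\sum_pe_p(t)Z_p}{\{\sum_pe_p(t)^2\}^{1/2}},\qquad e_p(t):=\prod_{p'\ne p}\operatorname{dist}(t,Q_{p'}). \tag{4.3}
$$
This is a continuous Gaussian process with unit variance, and it equals $Z_p$ on $Q_p$. For $R$ large enough, with probability at least $1-\varepsilon$ there is an index $p$ such that $R(Z_p-z)>\sup|Z|+z$.

Working from right to left, choose a continuous $\sigma_0>0$ such that $\int_{Q_p}\sigma_0>R\int_{\max Q_p}^1\sigma_0$ for every $p$. For large $n$, the same inequalities hold for sums over the grid. Let $\theta_n$ be the mean of $n$ independent copies of $\sigma_0Z$, and take $r_n=n^{1/2}$ and $\sigma_n=\sigma_0$. Then $r_n\theta_n$ has the law of $\sigma_0Z$, so we may identify the two.

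On the event above, the grid sum of $\sigma_0(Z-z)$ over $[\min Q_p,b]$ is positive for every $b\ge\varepsilon$. By (4.1), the lower set $\{\ell_n^*\le0\}$ contains no point of $[\varepsilon,1]$. ∎

The unweighted average coverage in this example is asymptotically at most $2\varepsilon$. No positive lower bound is therefore possible in Theorem 3 without the weights.

## 5 Discussion

Pointwise intervals corrected by isotonic regression need not be valid pointwise, but they remain nearly valid on average. For weakly convergent estimators of a univariate function, 95% intervals lose nothing in this sense. For a multivariate function they lose at most 0.91 percentage points, in any dimension, and widening them by 3.6% removes the loss. This adjustment requires no estimate of the correlation function or of the flat regions of $\theta_0$.

Three questions remain open. First, we do not know the largest $\alpha$ for which Theorem 2 holds, and our argument does not reach $\alpha=0.10$. Second, Theorems 3 and 4 hold for each fixed $\theta_0$. When $\theta$ and $\sigma$ may both vary freely, Theorem 1 only places the finite-sample worst case at the 95% level between 87.2% and 94.1%. Third, the examples proving Theorem 3(iii) have very uneven standard errors, so a better constant may be possible on a regular grid when $\sigma_0$ is constant.

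## Appendix A: Properties of projections

We collect two standard facts, with proofs in the generality that we need; compare Robertson, Wright and Dykstra (1988) and Crandall and Tartar (1980). All measures are finite.

**(P1)** *Let $\mathscr D\subset L^2$ be nonempty, closed, convex, and stable under pointwise maxima, pointwise minima and addition of constants. The projection $\Pi_{\mathscr D}$ commutes with addition of constants, preserves integrals, and preserves order. It is a contraction in $L^1$, $L^2$ and $L^\infty$.*

The first two claims follow from stability under addition of constants, and every convex projection is an $L^2$ contraction.

For order preservation, let $g\le g'$ have projections $h$ and $h'$, and let $k:=(h-h')_+$. Both $h-k$ and $h'+k$ lie in $\mathscr D$. Hence $\langle g-h,k\rangle\ge0\ge\langle g'-h',k\rangle$, and so $\|k\|_2^2\le\langle g-g',k\rangle\le0$. This gives $h\le h'$, and the $L^\infty$ contraction follows. Finally, for arbitrary $g$ and $g'$,
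$$
\int(\Pi_{\mathscr D}g-\Pi_{\mathscr D}g')_+\le\int\{\Pi_{\mathscr D}(g\vee g')-\Pi_{\mathscr D}g'\}=\int(g-g')_+ ,
$$
which gives the $L^1$ contraction.

**(P2)** *Let $h$ be the projection of $g$ onto the monotone functions on $S$ or on $\mathscr T$. Up to null sets, $A:=\{h>0\}$ is the smallest upper set maximizing $U\mapsto\int_Ug$, and the maximum is $\int h_+$.*

For an upper set $U$, the function $h+1_U$ is monotone, so $\int_Ug\le\int_Uh\le\int h_+$. Equality forces $U\supset A$. The function $h-\min(h_+,\varepsilon)$ is also monotone, so $\langle g-h,\min(h_+/\varepsilon,1)\rangle\ge0$. Letting $\varepsilon\downarrow0$ gives $\int_Ag\ge\int h_+$. This proves (P2).

Comparing $A$ with $A\cup U$ gives (4.1) and its analogue on $\mathscr T$. Reversing signs and the order gives the corresponding statements for $\{h<0\}$ and lower sets.

## Appendix B: Proof of Theorem 1

We begin with a deterministic inequality. Let $\theta$ be monotone, let $x:=\Pi(\theta+g)-\theta$, and let $f$ be non-decreasing and Lipschitz. Then
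$$
\langle x,f(x)\rangle\le\langle g,f(x)\rangle. \tag{B.1}
$$
To see this, let $L>0$ be a Lipschitz constant of $f$. The map $(v,\vartheta)\mapsto v-f(v-\vartheta)/L$ is non-decreasing in both arguments. Thus $\Pi(\theta+g)-f(x)/L$ is a monotone vector. The projection inequality applied to this vector gives $\langle g-x,f(x)\rangle\ge0$.

**Proof of Lemma 1.** The function $q$ is an increasing limit of non-negative continuous functions. By monotone convergence, we may assume that it is continuous.

Write $Z_t=v_t^\top\xi$, where $\xi$ is a standard Gaussian vector and $|v_t|\le1$. By the $L^\infty$ contraction in (P1), $X_t$ is a 1-Lipschitz function of $\xi$. Gaussian integration by parts gives
$$
E[Z_tf(X_t)]=E[q(X_t)\,v_t^\top\nabla X_t]\le E[q(X_t)].
$$
Multiply by $w_t$, sum over $t$, and apply (B.1) with $g=Z$. ∎

**Proof of Theorem 1(i).** We first reduce to $\sigma=1$. If $\sigma$ is constant, we rescale. If $\theta$ is constant, we may take $\theta=0$. By (P2), $\{\ell^*>0\}$ is then the smallest upper set maximizing $\sum_{t\in U}w_t\sigma_t(Z_t-z)$. It is therefore unchanged when $(w,\sigma)$ is replaced by $(\mu,1)$, and the same is true of $\{u^*<0\}$. In both cases, it remains to bound $P(|V|>z)$.

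Let $f(x):=\beta\{\Phi(x)-1/2\}/\varphi(x)$ on $[-z,z]$, and extend $f$ continuously as a constant on each side. Let $q:=f'1_{(-z,z)}$. On $(-z,z)$, we have $q(x)=\beta+xf(x)>0$. The definition of $\beta$ gives $zf(z)=1-\beta$. Hence
$$
xf(x)-q(x)\ge1\{|x|\ge z\}-\beta\quad\text{for all }x.
$$
Lemma 1 now yields $P(|V|\ge z)\le\beta$. ∎

**Proof of Theorem 1(iii).** Let $A:=\{\ell^*>\theta\}$. Apply (B.1) with $g=\sigma(Z-z)$ and $f(x)=\min(x_+/\varepsilon,1)$, and let $\varepsilon\downarrow0$. This gives $\sum_{t\in A}\mu_t(Z_t-z)\ge0$. Therefore
$$
(z-c)\sum_{t\in A}\mu_t\le\sum_t\mu_t(Z_t-c)_+ .
$$
The right side has expectation at most $\Psi(c)$. The same argument applies to $\{u^*<\theta\}$. ∎

## Appendix C: Proof of Theorem 2

**Proof of Lemma 2.** Since $\sum_tw_tX_t=\bar Z$, Jensen's inequality gives $\Delta\le D$.

For the other bound, write $H(B):=\sum_{t\in B}w_t(Z_t-x)$. By (P2), $E(V-x)_+=E\max_UH(U)$, where $U$ ranges over upper sets. By (P2) and the symmetry of the law of $Z$, we also have $E(-V-x)_+=E\max_LH(L)$, where $L$ ranges over lower sets.

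In a total order, either $U\cap L=\emptyset$ or $U\cup L=S$. In both cases,
$$
H(U)+H(L)=H(U\cup L)+H(U\cap L)\le\sum_tw_t(Z_t-x)_++(\bar Z-x)_+ .
$$
Maximizing over $U$ and $L$ and taking expectations, we obtain
$$
E(|V|-x)_+\le\Psi(x)+E(\bar Z-x)_+=2\Psi(x)-D(x)/2 .\qquad∎
$$

**Proof of Theorem 2.** As in Appendix B, we may assume that $\theta=0$, $\sigma=1$ and $\sum_tw_t=1$. The condition on $\alpha$ implies $z>1$, and it is equivalent to
$$
\lambda:=\frac{\Psi(1)+\bar\Phi(z)}{\varphi(z)}\le\frac{\varphi(1)}{2\varphi(z)}. \tag{C.1}
$$

Let $f$ be the continuous odd function that vanishes on $[0,1]$, is constant on $[z,\infty)$, and satisfies
$$
f(x)=\frac1{\varphi(x)}\int_1^x(y-1)\varphi(y)\,dy\quad\text{for }1\le x\le z .
$$
On $(1,z)$, we have $f'(x)=xf(x)+x-1\ge0$. Direct integration gives $f(z)=\lambda-1$, so $\lambda\ge1$. With $q:=f'1\{1<|x|<z\}$, it follows that
$$
xf(x)-q(x)=(\lambda z-1)1\{|x|\ge z\}+\lambda(|x|-z)_+-(|x|-1)_+\quad\text{for all }x .
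$$
This function has expectation zero at $\zeta$, and expectation at most zero at $V$ by Lemma 1. Subtracting the two expectations gives
$$
(\lambda z-1)\{P(|V|\ge z)-\alpha\}\le\lambda\Delta(z)-\Delta(1). \tag{C.2}
$$

Let $\rho\le1$ be the standard deviation of $\bar Z$. Since $\frac{\partial}{\partial s}E(s\zeta-x)_+=\varphi(x/s)$, we have $D(x)=2\int_\rho^1\varphi(x/s)\,ds$. In particular, $D/\varphi$ is non-increasing on $[0,\infty)$. Combining this with Lemma 2 and (C.1), we find
$$
\Delta(1)\ge\frac{D(1)}2\ge\frac{\varphi(1)}{2\varphi(z)}D(z)\ge\lambda D(z)\ge\lambda\Delta(z).
$$
Since $\lambda z>1$, (C.2) gives $P(|V|\ge z)\le\alpha$. ∎

## Appendix D: Proof of Theorem 3

For a measurable $E\subset\mathscr T$ with Lebesgue measure $|E|>0$, let $K_E$ be the set of functions in $L^2(E)$ that are monotone outside a null set. Write $K:=K_{\mathscr T}$. We call a closed convex cone a *lattice cone* if it contains the constants and is stable under maxima and minima. Each $K_E$ is a lattice cone.

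We first extend Section 2 to lattice cones, using their description by level sets (compare Brunk, 1965).

**Lemma 3.** *Let $\mathscr C\subset L^2(E)$ be a lattice cone, let $\theta\in\mathscr C$, and let $\sigma>0$ be bounded and measurable. Let $Z$ be a measurable centered Gaussian process on $E$ with variance at most one. Define*
$$
a:=\Pi_{\mathscr C}\{\theta+\sigma(Z-z)\}-\theta,\qquad b:=\Pi_{\mathscr C}\{\theta+\sigma(Z+z)\}-\theta,
$$
$$
\mathcal M(a,b):=\int_E\sigma\,[1\{a>0\}+1\{b<0\}].
$$
*If $\theta$ or $\sigma$ is constant, then $\mathcal M(a,b)$ has expectation at most $\beta\int_E\sigma$. If $d=1$, $\mathscr C=K_E$, $\theta$ is constant and $\alpha\le\alpha_1$, then $\beta$ may be replaced by $\alpha$.*

*Proof.* Let $\mathscr U:=\{U:1_U\in\mathscr C\}$. This family is closed under finite unions and intersections. If $h\in\mathscr C$, then $\min\{j(h-c)_+,1\}\to1\{h>c\}$ as $j\to\infty$, so $\{h>c\}\in\mathscr U$. Constants plus non-negative combinations of indicators from $\mathscr U$ are therefore dense in $\mathscr C$.

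By separability, choose $U_1,U_2,\ldots\in\mathscr U$ whose indicators are dense among those of $\mathscr U$. Let $S_k$ be the set of cells of positive measure in the partition generated by $U_1,\dots,U_k$. Order the cells by setting $B\le B'$ if every $U_i$, $i\le k$, that contains $B$ also contains $B'$. Let $\mathscr C_k$ be the cone of functions that are constant on cells and monotone for this order.

Every upper set of $S_k$ is a union of intersections of the $U_i$, so $\mathscr C_k\subset\mathscr C$. The cones $\mathscr C_k$ increase and have dense union in $\mathscr C$. Hence $\Pi_{\mathscr C_k}g\to\Pi_{\mathscr C}g$ in $L^2$ for every $g$.

Define $a_k$ and $b_k$ like $a$ and $b$, with $\mathscr C_k$ in place of $\mathscr C$ and $\Pi_{\mathscr C_k}\theta$ in place of $\theta$. The operator $\Pi_{\mathscr C_k}$ is the weighted isotonic regression of cell averages. We are therefore in the model of Section 2, with
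$$
w_B=|B|,\qquad\sigma_B=\frac1{|B|}\int_B\sigma,\qquad Z_B=\frac{\int_B\sigma Z}{\int_B\sigma},
$$
and $\operatorname{Var}(Z_B)\le1$ by Minkowski's inequality. Theorem 1(i) bounds the expectation of $\mathcal M(a_k,b_k)$ by $\beta\int_E\sigma$.

Now $(a_k,b_k)\to(a,b)$ in $L^2\times L^2$, and $\mathcal M$ is lower semicontinuous on $L^1\times L^1$. Fatou's lemma gives the first claim. For the second claim, the sets $U_i$ are nested up to null sets. Each $S_k$ is then totally ordered, and Theorem 2 applies. ∎

**Passing from the grid to $\mathscr T$.** We identify functions on $\mathscr T_n$ with step functions on the corresponding cubes. Averaging over these cubes maps $K$ into itself, so the grid projection agrees with $\Pi_K$ on step functions. Let
$$
P_rg:=\Pi_K(r\theta_0+g)-r\theta_0 ,
$$
which is the projection of $g$ onto $K-r\theta_0$. Let $G_n$, $a_n$ and $b_n$ be the step versions of $r_n(\theta_n-\theta_0)$, $r_n(\ell_n^*-\theta_0)$ and $r_n(u_n^*-\theta_0)$.

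The oscillations of $\theta_0$ over the cubes telescope along each diagonal of the grid, and there are at most $dm_n^{d-1}$ diagonals. The $L^1$ distance between $\theta_0$ and its step version is therefore $O(1/m_n)=o(1/r_n)$. By the $L^1$ contraction,
$$
\|a_n-P_{r_n}(G_n-z\sigma_0)\|_1+\|b_n-P_{r_n}(G_n+z\sigma_0)\|_1\to_P0. \tag{D.1}
$$
Defining $\mathcal M$ with domain $\mathscr T$ and weight $\sigma_0$, we also have
$$
1-C_n=\frac{E[\mathcal M(a_n,b_n)]}{\int\sigma_0}+o(1). \tag{D.2}
$$

**Proof of Theorem 3(i).** Since $\theta_0\in K$, the sets $K-r\theta_0$ increase with $r$. Each is stable under maxima and minima, and their union is a convex cone containing the constants. The closure $\mathscr C$ of this union is thus a lattice cone. Because the sets increase, $P_{r_n}g_n\to\Pi_{\mathscr C}g$ whenever $g_n\to g$ in $L^2$. This is the classical tangent cone limit of Zarantonello (1971).

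Under (W), $G_n$ converges weakly to $G$ in $L^2$. By (D.1) and the extended continuous mapping theorem, $(a_n,b_n)$ converges weakly in $L^1\times L^1$ to
$$
(a_z,b_z):=\big(\Pi_{\mathscr C}(G-z\sigma_0),\ \Pi_{\mathscr C}(G+z\sigma_0)\big).
$$

Fix $0<z'<z$ and let $\kappa:=(z-z')\min\sigma_0$. By (P1), $a_{z'}\ge a_z+\kappa$ and $b_{z'}\le b_z-\kappa$. The version of $\mathcal M$ with non-strict inequalities is bounded and upper semicontinuous, and its value at $(a_z,b_z)$ is at most $\mathcal M(a_{z'},b_{z'})$. The portmanteau theorem gives
$$
\limsup_n\,(1-C_n)\le\frac{E[\mathcal M(a_{z'},b_{z'})]}{\int\sigma_0}. \tag{D.3}
$$
By Lemma 3 with $\theta=0$, the right side is at most $\beta(z')$. Let $z'\uparrow z$. ∎

**Proof of Theorem 3(ii).** The plateaus are countably many intervals $I_j$. We claim that $\mathscr C$ consists of the functions in $L^2$ that are monotone on each $I_j$. Every element of $\mathscr C$ clearly has this property.

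For the converse, note that if $f$ is Lipschitz, then $f(\theta_0)+r\theta_0$ is monotone for large $r$. By density, $\mathscr C$ contains every square-integrable function of $\theta_0$. This includes every function in $L^2$ that vanishes on the plateaus, since $\theta_0$ is injective elsewhere. Moreover, a bounded monotone function on $I_j$, extended by zero, differs from an element of $K$ by a function of $\theta_0$. Taking sums and limits proves the claim.

Thus $\Pi_{\mathscr C}$ acts as $\Pi_{K_{I_j}}$ on each $I_j$, and as the identity elsewhere. For $z'$ close to $z$, we have $\alpha(z')\le\alpha_1$. Applying Lemma 3 on each plateau bounds the right side of (D.3) by $\alpha(z')$. Hence $c_1\ge1-\alpha$. Equality holds for $\theta_n=\theta_0+\zeta/r_n$ and $\sigma_n=1$. ∎

**Proof of Theorem 3(iii).** Fix $k$ and $\gamma$, and embed the ordered set of Section 4.1 in $\mathscr T$ as follows. Place $S_-$ on the diagonal of $(0,1/3)^d$ and $S_+$ on the diagonal of $(2/3,1)^d$. Place $S_0$ at points $(x,1-x,1/2,\dots,1/2)$ with $x\in(1/3,2/3)$. Around these points, take disjoint congruent closed cubes $Q_p$. If the cubes are small enough, points in different cubes compare exactly as their labels do.

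Let $Q:=\bigcup_pQ_p$, and define $Z$ by (4.3). Set $g:=1_Q(Z-z)$, $A:=\{\Pi_Kg>0\}$ and $\pi_p:=|Q_p\setminus A|$. Since $A$ is an upper set, $\{p:\pi_p>c\}$ is a lower set of $S$ for every $c\ge0$. Apply (4.1) to the upper set generated by the cubes $Q_p$ with $p\in U_0$. This gives
$$
0\ge\sum_{p\in U_0}\pi_p(Z_p-z)=\int_0^\infty\sum_{p\in U_0:\,\pi_p>c}(Z_p-z)\,dc .
$$
On $\Omega_k$, (4.2) then forces $\pi_p=0$ for all $p\in U_0$. The upper limits are treated symmetrically. Hence the expected fraction of $Q$ on which the corrected limits $\Pi_K\{1_Q(Z\mp z)\}$ exclude zero is at least $(\alpha+2\gamma)/(1+2\gamma)-\varepsilon_k$, where $\varepsilon_k\to0$.

It remains to replace $1_Q$ by a continuous positive function. Let $\sigma^{(j)}(t):=\max\{1/j,\,1-j\operatorname{dist}(t,Q)\}$. Take $\theta_0=0$, $r_n=n^{1/2}$ and $\sigma_n=\sigma_0=\sigma^{(j)}$, and let $\theta_n$ be the mean of $n$ independent copies of $\sigma^{(j)}Z$. Then (W) holds and $\mathscr C=K$. Lower semicontinuity of $\mathcal M$ gives
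$$
\liminf_n\,(1-C_n)\ge\frac{E[\mathcal M(a_z,b_z)]}{\int\sigma^{(j)}} .
$$
As $j\to\infty$, $\sigma^{(j)}\downarrow1_Q$. By continuity of $\Pi_K$ and Fatou's lemma, the lower limit of the right side is at least $(\alpha+2\gamma)/(1+2\gamma)-\varepsilon_k$. Letting $k\to\infty$ and then $\gamma\uparrow\Psi(z)/z$ gives $c_d\le1-\beta$. ∎

## Appendix E: Proof of Theorem 4

**Proof of (i).** We show that the correction nearly separates over sets on which $\theta_0$ is constant or $\sigma_0$ is almost constant.

*Choice of sets.* Fix $\varepsilon\in(0,1)$. Partition $\mathscr T$ into the plateaus and the parts of the sets $\{j\varepsilon\le\sigma_0<(j+1)\varepsilon\}$ that lie outside the plateaus. By Lusin's theorem, there are compact sets $F_1,\dots,F_J$ of positive measure such that:

- they lie in distinct members of the partition and avoid the null set in (T);
- $\theta_0$ is continuous on each of them;
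- their union $F$ satisfies $|\mathscr T\setminus F|\le\varepsilon$.

If $s\le t$ lie in different sets $F_j$, then $\theta_0(t)>\theta_0(s)$ by (T). By compactness, these differences are bounded below by some $\eta>0$.

Let $P'_r$ be the projection in $L^2(F)$ onto the set of $h$ such that $r\theta_0+h$ is monotone on each $F_j$ separately. Property (P1) applies to $P'_r$.

*Separation.* We claim that if $|g|\le B$ and $r\ge2B/\eta$, then
$$
\|P_rg-P'_rg\|_{L^2(F)}^2\le4B^2\varepsilon. \tag{E.1}
$$
Let $h:=P_rg$ and $h':=P'_rg$. By (P1), $|h'|\le B$. Since $r\eta\ge2B$, the function $r\theta_0+h'$ is monotone on all of $F$ once a null set is removed. Define on $\mathscr T$
$$
\tilde h(t):=\max\Big\{r\theta_0(t)-B,\ \sup_{s\in F,\,s\le t}(r\theta_0+h')(s)\Big\}-r\theta_0(t). \tag{E.2}
$$
Then $\tilde h\in K-r\theta_0$, $|\tilde h|\le B$, and $\tilde h=h'$ on $F$. The restriction of $h$ to $F$ is feasible for $P'_r$, and $\tilde h$ is feasible for $P_r$. Therefore
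$$
\|h-h'\|_{L^2(F)}^2\le\|g-h\|_{L^2(F)}^2-\|g-h'\|_{L^2(F)}^2\le\|g-\tilde h\|_{L^2(\mathscr T)}^2-\|g-h'\|_{L^2(F)}^2\le4B^2\varepsilon ,
$$
which proves (E.1).

*Gaussian approximation.* Define $\tilde\sigma$ on $F$ to equal $\sigma_0$ on those $F_j$ that lie in a plateau, and $\max_{F_j}\sigma_0$ on the others. Then $\sigma_0\le\tilde\sigma\le\sigma_0+\varepsilon$. Set $\tilde a_{n,z}:=P'_{r_n}\{\tilde\sigma(Z_n-z)\}$.

Take $B=\varepsilon^{-1/4}$, and apply (E.1) to the truncation of $G_n-z\sigma_0$ to $[-B,B]$. By (G), the $L^1$ truncation error is at most $o_P(1)$ plus the truncation error of $\sigma_0(Z_n-z)$. The latter has expectation $O(1/B)$. Combining (D.1), (E.1), (G) and the $L^1$ contraction of both projections, we obtain
$$
\limsup_nE\big[\min\{1,\|a_n-\tilde a_{n,z}\|_{L^1(F)}\}\big]=O(\varepsilon^{1/4}). \tag{E.3}
$$
The implied constant depends only on $z$ and $\sigma_0$.

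*Conclusion.* Take $z'$ and $\kappa$ as in Appendix D. Since $\tilde a_{n,z'}\ge\tilde a_{n,z}+\kappa$, we have on $F$
$$
1\{a_n>0\}\le1\{\tilde a_{n,z'}>0\}+\min\{1,|a_n-\tilde a_{n,z}|/\kappa\}.
$$
The same steps apply to $b_n$. On each $F_j$, either $r_n\theta_0$ or $\tilde\sigma$ is constant, so Lemma 3 applies with $\mathscr C=K_{F_j}$ and critical value $z'$. Summing over $j$ and using (D.2) and (E.3) gives
$$
\limsup_n\,(1-C_n)\le\beta(z')+(1+1/\kappa)\,O(\varepsilon^{1/4}).
$$
Let $\varepsilon\downarrow0$, and then let $z'\uparrow z$. ∎

**Proof of (ii).** We change the construction outside the plateaus. The measurable function
$$
t\mapsto\inf_{s\ne t}\frac{\theta_0(s)-\theta_0(t)}{s-t}
$$
is positive wherever $\theta_0'(t)>0$. We can therefore use a single compact set $F_0$ outside the plateaus, still with $|\mathscr T\setminus F|\le\varepsilon$, such that for some $\eta_0>0$,
$$
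\theta_0(t)-\theta_0(s)\ge\eta_0(t-s)\quad\text{for all }s\le t\text{ in }F_0 .
$$
In the definition of $P'_r$, we impose no constraint on $F_0$, so that $P'_r$ is the identity there. We take $\tilde\sigma=\sigma_0$.

Let $g$ be the truncation of $G_n-z\sigma_0$ to $[-B,B]$. By (A), the continuity of $\sigma_0$, and $m_n/r_n\to\infty$,
$$
\delta_n:=\sup_{|t-s|\le1/r_n}|g(t)-g(s)|\to_P0 .
$$
For $s\le t$, we have $g(s)-g(t)\le\delta_n\{1+r_n(t-s)\}$. If $\delta_n\le\eta_0$ and $r_n\ge2B/\eta$, it follows that
$$
(r_n\theta_0+h')(s)\le(r_n\theta_0+h')(t)+\delta_n\quad\text{for all }s\le t\text{ in }F .
$$
The function in (E.2) then satisfies $0\le\tilde h-h'\le\delta_n$ on $F$. Thus (E.1) holds with an additional term $4B\delta_n$, and (E.3) is unchanged.

For $z'$ close to $z$, the second claim of Lemma 3 gives the bound $\alpha(z')$ on each $F_j$ that lies in a plateau. The same bound is immediate on $F_0$. The proof concludes as in (i). ∎

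## References

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Brunk, H. D. (1965). Conditional expectation given a σ-lattice and applications. *Ann. Math. Statist.* 36.

Carolan, C. and Dykstra, R. (1999). Asymptotic behavior of the Grenander estimator at density flat regions. *Canad. J. Statist.* 27.

Chen, X., Chernozhukov, V., Fernández-Val, I., Kostyshak, S. and Luo, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions. *J. Mach. Learn. Res.* 22.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96.

Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78.

Deng, H., Han, Q. and Zhang, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.* 49.

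Dette, H., Kroll, M. and Volgushev, S. (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.

Nourdin, I. and Viens, F. G. (2009). Density formula and concentration inequalities with Malliavin calculus. *Electron. J. Probab.* 14.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* 83.

Rio, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* 98.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley.

Saumard, A. (2019). Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. *Bernoulli* 25.

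Soloff, J. A., Guntuboyina, A. and Pitman, J. (2019). Distribution-free properties of isotonic regression. *Electron. J. Stat.* 13.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. B* 45.

Westling, T., van der Laan, M. J. and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Stat.* 14. arXiv:1810.09022.

Zarantonello, E. H. (1971). Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis.* Academic Press.
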